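\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\nl}{null}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ur}{\mathbf{u}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mx}[1]{\|#1\|_{\max}}

\title{The Optimal Backward Error Exponent for LU Factorization\\
of Low-Rank Matrices without Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how accurately a real $n\times n$ matrix of rank $r$ can be written as the exact product $LU$ of two triangular floating-point matrices, with no permutations. The format is binary, with unit roundoff $\ur$ and unbounded exponents. For $2\le r\le n/2$ and small $\ur$, we prove that the worst-case backward error of the best factors is $\ur^{r/(2r-1)}$, up to factors polynomial in $r$. The lower bound comes from an explicit matrix that has an exact LU factorization, and it applies to every algorithm that returns floating-point factors. This gives a negative answer to Darve's problem of finding a backward stable algorithm. The upper bound uses lattice rounding and rank-revealing factors, and for fixed $r$ it improves on the familiar order $\sqrt{\ur}$. We also show that a worst-case error $O(\ur)$ is attainable if and only if $r=1$ or $n\le2$. Finally, for fixed $r$ with $2\le r\le n/2$, requiring a unit triangular factor costs at most a factor $O(\log(1/\ur))$.
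\end{abstract}

\noindent\textbf{Keywords:} LU factorization, Rank-deficient matrices, Backward stability, Lower bounds, Floating-point numbers, Lattices

\bigskip

A square matrix $A$ of size $n$, singular or not, is the product of a lower and an upper triangular matrix exactly when
\begin{equation}\label{eq:nullity}
\nl(A[1:k,1:k])\le \nl(A[:,1:k])+\nl(A[1:k,:]^T),\qquad k=1,\dots,n.
\end{equation}
This criterion is due to Okunev and Johnson~\cite{OJ}, who stated it with ranks. The form~\eqref{eq:nullity} is due to Darve~\cite{Darve}, whose algorithm produces rank-revealing factors, of sizes $n\times r$ and $r\times n$ for a matrix of rank $r$. Okunev~\cite{Okunev} recently gave another proof based on rank profile matrices.

These results concern exact arithmetic. Okunev and Johnson caution against running their algorithm in floating point. Darve observes that his is not backward stable, and leaves the search for a stable one to future work.

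This paper determines how far that search can go. Let
\[
\F=\{m2^e : m,e\in\Z,\ |m|\le 2^p\},\qquad \ur=2^{-p},
\]
be the binary floating-point numbers with $p$ digits, without overflow or underflow. We assume $p\ge10$ throughout. For a real matrix $A\ne0$ of size $n$, define
\[
\beta(A)=\inf\left\{\frac{\mx{A-LU}}{\mx{A}} :
L,U\in\F^{n\times n},\ L\text{ lower triangular},\ U\text{ upper triangular}\right\}.
\]
The product $LU$ is exact, as usual in the definition of backward error. No algorithm that returns floating-point factors has a backward error below $\beta(A)$, whatever its running time or internal precision. Let $\beta(n,r)$ be the supremum of $\beta(A)$ over matrices of size $n$ and rank $r$ that satisfy~\eqref{eq:nullity}. A backward stable algorithm would require $\beta(n,r)=O(\ur)$ as $\ur\to0$. We prove instead that, for $2\le r\le n/2$ and $r\ur\le1/4$,
\[
\frac{1}{42\,r}\,\ur^{r/(2r-1)}\ \le\ \beta(n,r)\ \le\ 608\,r^4\,\ur^{r/(2r-1)}.
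\]
Asymptotically, the best factors keep $2/3$ of the digits in rank two, $3/5$ in rank three, and $4/7$ in rank four.

\begin{table}[htbp]
\centering
\begin{tabular}{ll}
\toprule
$A[i:j,k:l]$ & Rows $i,\dots,j$ and columns $k,\dots,l$ of $A$; a lone colon selects all indices\\
$A_k$ & The leading block $A[1:k,1:k]$\\
$\nl(A)$ & Dimension of the kernel of $A$\\
$\|\cdot\|$, $\mx{\cdot}$ & Euclidean or spectral norm; largest modulus of an entry\\
$I_k$, $e_i$, $\mathbf 1$ & Identity matrix; standard basis vector; vector of ones\\
$\fl(x)$ & A nearest element of $\F$ to $x$, so that $|\fl(x)-x|\le\ur|x|$\\
$\theta_r$ & The exponent $r/(2r-1)$\\
Power of two & A number $2^e$ with $e\in\Z$\\
\bottomrule
\end{tabular}
\caption{Notation.}
\end{table}

\paragraph{Growth factors and rounding.}
The classical analysis of Gaussian elimination bounds the residual by a multiple of $\ur|L||U|$~\cite[Chapter~9]{Higham}. Work on elimination without pivoting has therefore concentrated on the size of the factors, for example under random perturbations~\cite{SST}, for random matrices~\cite{Urschel}, or after small pivots have been modified~\cite{LiDemmel,BEAM}. Replacing a zero pivot by $\varepsilon$ leads to an error bound of order $\varepsilon+\ur/\varepsilon$, which is at best of order $\sqrt{\ur}$. However, large factors do not imply a large residual, because rounding errors can be made to cancel. To our knowledge, no earlier result excludes backward stability for all choices of floating-point factors, and none gives an exponent above $1/2$ for all matrices of a given rank $r\ge2$.

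Several of our tools come from other settings. Brisebarre and Chevillard~\cite{BC} choose floating-point polynomial coefficients by solving a closest vector problem. Gribonval, Mary and Riccietti~\cite{GMR} use rescaling to quantize rank-one factorizations. Rounding schemes whose error is governed by a determinant appear in quantized matrix multiplication~\cite{OP}. Our lower bound adapts the volume argument of the simplex lemma in Diophantine approximation (see~\cite{KTV}), and our upper bound uses averaging in the manner of the Minkowski--Hlawka theorem (see~\cite{Cassels}).

Our contributions are the following.
\begin{itemize}
\item Lower bound: for $2\le r\le n/2$ and $r\ur\le1/4$, an explicit floating-point matrix of rank $r$ satisfies~\eqref{eq:nullity} and has $\beta(A)\ge\ur^{\theta_r}/(42r)$.
\item Upper bound: every real matrix of rank $r$ has floating-point triangular factors of sizes $n\times r$ and $r\times n$ with relative error at most $608r^4\ur^{\theta_r}$.
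\item Stable cases: for fixed $n$ and $r$, we have $\beta(n,r)=O(\ur)$ if and only if $r=1$ or $n\le2$.
\item Unit triangular factors: for fixed $r\ge2$, the upper bound persists up to a logarithm when one factor is unit triangular. Under this constraint, backward stability already fails for $n=2$.
\end{itemize}

\paragraph{Organization of paper.}
Section~\ref{sec:classical} collects the known results that we use. Section~\ref{sec:main} proves the two bounds and identifies the stable cases. Section~\ref{sec:unit} treats unit triangular factors, using a lemma proved in the appendix.

\section{Classical results}\label{sec:classical}

Suppose that $A$ has rank $r$ and that $A_1,\dots,A_r$ are non-singular. Then $r$ steps of Gaussian elimination leave a zero Schur complement. So $A$ has an LU factorization in which either factor can be taken unit triangular, and $A$ satisfies~\eqref{eq:nullity}. All the matrices in our lower bounds are of this kind.

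\begin{lemma}[Spacing]\label{lem:spacing}
Let $a>0$. Every $f\in\F$ with $|f|\ge a$ is an integer multiple of $\ur\,2^{\lfloor\log_2a\rfloor}$, which is a power of two larger than $\ur a/2$.
\end{lemma}

\begin{proof}
If $f=m2^e$ with $|m|\le2^p$, then $2^e\ge\ur a\ge\ur\,2^{\lfloor\log_2a\rfloor}$.
\end{proof}

\begin{theorem}[Transference, Banaszczyk~\cite{Ban}]\label{thm:transference}
Let $V\in\R^{k\times k}$ be invertible, with $\|m^TV\|\ge\delta>0$ for all non-zero $m\in\Z^k$. Then every point of $\R^k$ is within distance $k/(2\delta)$ of the lattice $V^{-1}\Z^k$.
\end{theorem}

\begin{theorem}[Gaussian perturbations]\label{thm:gauss}
Let $G$ be a $k\times k$ matrix of independent standard normal variables. For every $M\in\R^{k\times k}$ and all $\sigma,t>0$,
\[
\Pr\big[\|(M+\sigma G)^{-1}\|\ge t\big]\le\frac{2.35\sqrt k}{t\sigma},
\qquad
\Pr\big[\|G\|\ge2\sqrt k+t\big]\le e^{-t^2/2}.
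\]
\end{theorem}

The first bound is Theorem~3.3 of Sankar, Spielman and Teng~\cite{SST}. For the second, see Davidson and Szarek~\cite{DS}.

\begin{corollary}\label{cor:perturb}
Let $M$ be orthogonal of size $r$, let $0<\eta\le1/(80r^2)$, and let $B=M+20r^{3/2}\eta\,G$. With probability at least $1/2$,
\begin{equation}\label{eq:good}
\|B-M\|\le80r^2\eta,\qquad \|B\|\le2,\qquad
\|B_k^{-1}\|\le\frac1{2\eta}\quad(k=1,\dots,r).
\end{equation}
\end{corollary}

\begin{proof}
The first condition implies the second and fails with probability at most $e^{-2r}<0.14$. Each of the other $r$ conditions fails with probability at most $0.235/r$.
\end{proof}

The next lemma reduces a matrix of rank $r$ to an orthogonal matrix of size $r$. As in~\cite{Darve}, a rectangular matrix is called lower (upper) triangular if it vanishes above (below) its main diagonal.

\begin{lemma}\label{lem:core}
Let $A$ have size $n$ and rank $r$, with $\mx A=1$. Then $A=XMY$, where $M$ is orthogonal of size $r$, $X$ is $n\times r$ lower triangular with rows of norm at most $1$, and $Y$ is $r\times n$ upper triangular with columns of norm at most $r$.

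Moreover, let $\rho\le1$. If each row of $\hat X-X$ has norm at most $\rho$ and each column of $\hat Y-Y$ has norm at most $\rho r$, then for every $B$,
\begin{equation}\label{eq:error}
\mx{\hat XB\hat Y-A}\le r\,(4\|B-M\|+3\rho).
\end{equation}
\end{lemma}

\begin{proof}
Let the $r$ columns of $Z$ span the range of $A$. Choose a set $J$ of $r$ rows that maximizes $|\det Z[J,:]|$, and let $Z'=Z\,Z[J,:]^{-1}$. Then $A=Z'A[J,:]$, and $\mx{Z'}\le1$ by Cramer's rule. Take LQ and QR factorizations $Z'/\sqrt r=XQ$ and $\sqrt r\,A[J,:]=Q'Y$, and set $M=QQ'$. For~\eqref{eq:error}, bound each entry of
\[
\hat XB\hat Y-A=\hat X(B-M)\hat Y+(\hat X-X)M\hat Y+XM(\hat Y-Y).\qedhere
\]
\end{proof}

\section{Optimal backward error of an LU factorization}\label{sec:main}

We start with an example in which large factors do no harm. Let $N=2^{p-1}$ and let $0\le k\le N$ be an integer. Consider
\[
A=\begin{pmatrix}0&1\\1&k/N\end{pmatrix},\qquad
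L=\begin{pmatrix}\fl\big(\frac{N}{N+k-1}\big)&0\\N&N-1\end{pmatrix},\qquad
U=\frac1N\begin{pmatrix}1&N+k-1\\0&-N-k\end{pmatrix}.
\]
The matrix $A$ has no LU factorization, and $|L||U|$ has an entry of order $1/\ur$. Nevertheless, both factors have entries in $\F$, the second row of $LU$ equals that of $A$, and $\mx{A-LU}\le3\ur$. A lower bound on $\beta$ has to exclude every cancellation of this kind.

\subsubsection*{Informal description: a lattice of representable columns}

Suppose that we accept an error $\varepsilon$. For the worst matrices, the first $r$ rows of $U$ are then forced to be parallel to within an angle of order $\varepsilon$. After normalization they span a volume of order at most $\varepsilon^{r-1}$. Each entry of $U$ lies on a grid of relative spacing $\ur$. The columns that the factors can represent therefore form, locally, a lattice whose cell has volume at least about $\ur^r/\varepsilon^{r-1}$. This lattice can resolve distances $\varepsilon$ only if
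\[
\ur^r/\varepsilon^{r-1}\lesssim\varepsilon^r,
\qquad\text{that is,}\qquad \varepsilon\gtrsim\ur^{r/(2r-1)}.
\]
For the lower bound, we place $r+1$ columns of $A$ at the vertices of a simplex that is too small for the lattice. For the upper bound, we show that a random rescaling $(LD^{-1})(DU)$ makes the lattice dense enough in all directions.

\begin{theorem}\label{thm:main}
Let $1\le r\le n$.
\begin{enumerate}
\item[(a)] If $2\le r\le n/2$ and $r\ur\le1/4$, there is a matrix $A\in\F^{n\times n}$ of rank $r$, with $A_1,\dots,A_r$ non-singular, such that
\[
\beta(A)\ge\frac{\ur^{\theta_r}}{42\,r}.
\]
This remains true if $L$ is allowed to have arbitrary real entries.
\item[(b)] For every $A\in\R^{n\times n}$ of rank $r$, there are a lower triangular $L\in\F^{n\times r}$ and an upper triangular $U\in\F^{r\times n}$ such that
\[
\mx{A-LU}\le608\,r^4\,\ur^{\theta_r}\mx A.
\]
\end{enumerate}
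\end{theorem}

Part (a) allows square factors of any rank, while part (b) uses only $r$ columns and rows. So, in the range of part (a), the rank-revealing shape does not affect the worst-case exponent.

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\textbf{The matrix.} Let $\varepsilon_0=(\ur/(96r))^{\theta_r}$. Let $\gamma$ be the power of two in $(2r\varepsilon_0,4r\varepsilon_0]$, and let $\varepsilon=\gamma/(4r)$. Since $1/2<\theta_r\le2/3$, $r\ge2$ and $p\ge10$,
\[
\ur\le\ur^{2/3}/10\le\gamma\le\sqrt{r\ur/6}\le1/4.
\]
In particular $\ur^2\le\varepsilon\le1/32$ and $r\varepsilon\le1/16$. Define
\begin{equation}\label{eq:hard}
A[1:r,1:r-1]=\begin{pmatrix}\ur^2\mathbf 1^T\\ I_{r-1}\end{pmatrix},\qquad
A[1:r,r]=e_1,\qquad
A[1:r,r+j]=e_1-\gamma e_j\quad(1\le j\le r),
\end{equation}
and set all other entries to zero. For example, when $r=2$ and $n=4$,
\[
A=\begin{pmatrix}\ur^2&1&1-\gamma&1\\1&0&0&-\gamma\\0&0&0&0\\0&0&0&0\end{pmatrix}.
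\]
The entries are in $\F$ and $\mx A=1$. We have $\det A_k=\pm\ur^2$ for $k<r$ and $\det A_r=\pm1$, so the rank is $r$.

Assume that $\mx{A-LU}\le\varepsilon$, where $L$ is real lower triangular and $U\in\F^{n\times n}$ is upper triangular. Let $B=(LU)[1:r,:]=L_r\,U[1:r,:]$.

\textbf{A small simplex.} Define $r\times r$ matrices $Z$ and $W$ by
\[
Z[:,j]=B[:,r]-B[:,r+j],\qquad W[:,j]=U[1:r,r]-U[1:r,r+j].
\]
Then $Z=L_rW$ and $\|Z-\gamma I_r\|\le2r\varepsilon=\gamma/2$. Hence $Z$, $L_r$ and $W$ are invertible, and
\begin{equation}\label{eq:detZ}
|\det Z|\le(3\gamma/2)^r=(6r\varepsilon)^r.
\end{equation}

\textbf{The rows of $L_r^{-1}$.} Fix $k\le r$. Let $w^T$ be row $k$ of $L_r^{-1}$, so that $U[k,:]=w^TB$ and $w_i=0$ for $i>k$. Set $\alpha_k=|w_1|$ and $\omega=\max_{i\ge2}|w_i|$. For $j<k$,
\[
0=u_{kj}=w_{j+1}+\ur^2w_1+\sum_{i=1}^r w_i(b_{ij}-a_{ij}).
\]
Thus $\omega\le2\varepsilon\alpha_k+r\varepsilon\omega$, which gives $\omega\le4\varepsilon\alpha_k$. Since $w\ne0$, we have $\alpha_k>0$. The diagonal entry $w_k$ has modulus $\alpha_1$ if $k=1$, and at most $4\varepsilon\alpha_k$ otherwise. Therefore
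\begin{equation}\label{eq:detL}
|\det L_r^{-1}|\le(4\varepsilon)^{r-1}\alpha_1\cdots\alpha_r.
\end{equation}

\textbf{Integrality.} For $r\le j\le2r$,
\[
|u_{kj}|=|w^TB[:,j]|\ge\alpha_k(1-\gamma-\varepsilon)-4r\varepsilon\alpha_k(\gamma+\varepsilon)\ge\alpha_k/2.
\]
By Lemma~\ref{lem:spacing}, row $k$ of $W$ is an integer vector times a number larger than $\ur\alpha_k/4$. An invertible integer matrix has a determinant of modulus at least $1$, so
\[
|\det W|>(\ur/4)^r\alpha_1\cdots\alpha_r.
\]
Comparing with~\eqref{eq:detZ} and~\eqref{eq:detL} through $W=L_r^{-1}Z$, we get
\[
\ur^r<4^r(6r\varepsilon)^r(4\varepsilon)^{r-1}\le(96r)^r\varepsilon_0^{2r-1}=\ur^r.
\]
This is a contradiction. So the error exceeds $\varepsilon$, and
$\varepsilon>\varepsilon_0/2\ge\ur^{\theta_r}/(2(96r)^{2/3})\ge\ur^{\theta_r}/(42r)$.
\end{proof}

\subsection{Lattice lemmas}

\begin{definition}
Let $T$ be an invertible $k\times k$ matrix. We say that $T$ is \emph{$\delta$-separated} if its rows can be multiplied by powers of two so that the resulting matrix $V$ has rows of norm at most $1$ and satisfies $\|m^TV\|\ge\delta$ for all non-zero $m\in\Z^k$.
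\end{definition}

\begin{lemma}[Rounding]\label{lem:round}
Let $T$ be $\delta$-separated, of size $k\le r$, and assume that $\rho=2r\ur/\delta\le1$. For every $y\in\R^k$ there is a vector $\hat y$ with $\|\hat y-y\|\le\rho\|y\|$ and $T\hat y\in\F^k$.
\end{lemma}

\begin{proof}
We may assume $y\ne0$. Let $s$ be the power of two in $[2\ur\|y\|,4\ur\|y\|)$, and let $\hat y$ be a point of $sV^{-1}\Z^k$ closest to $y$. By Theorem~\ref{thm:transference}, $\|\hat y-y\|\le ks/(2\delta)\le\rho\|y\|$. The entries of $V\hat y/s$ are integers of modulus at most $2\|y\|/s\le2^p$. Those of $T\hat y$ are obtained from them by multiplying by powers of two.
\end{proof}

The next lemma is the source of the gain over $\sqrt\ur$. It gives a separation of order $\eta^{1-1/r}$ for matrices whose normalized diagonal entries can be as small as $\eta$.

\begin{lemma}[Random scaling]\label{lem:scale}
Let $0<\eta\le1$. Let $T$ be invertible and upper triangular, of size $k\le r$, with $|t_{ii}|\ge\eta\|T[i,:]\|$ for all $i$. Let $D=\diag(2^{\xi_1},\dots,2^{\xi_k})$, where the $\xi_i$ are independent and uniform on $[0,1]$. Set
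\[
\delta=\frac{\eta^{1-1/r}}{48r^2}.
\]
Then each of $DT$ and $D^{-1}T$ is $\delta$-separated with probability at least $1-1/(4r)$.
\end{lemma}

\begin{proof}
Let $w_i$ be the unit vector along row $i$ of $T$. In both cases, multiply the rows by powers of two to bring their norms into $(1/2,1]$. The rows become $\alpha_iw_i$. Since $\pm\xi_i$ is uniform modulo $1$, the $\alpha_i$ are independent with density $1/(\alpha\ln2)$ on $(1/2,1]$.

For an integer $m\ne0$, the variable $m\alpha_i$ has density $1/(|x|\ln2)$ between $m/2$ and $m$. A given $x$ lies in at most $2|x|$ of these intervals. So the sum of these densities over all $m\ne0$ is at most $2/\ln2<3$.

Fix a set $J=\{i_1<\dots<i_s\}$. By independence, the expected number of integer vectors $m$ with support $J$ and $\|\sum_im_i\alpha_iw_i\|<\delta$ is at most $3^s$ times the volume of
\[
\mathcal E=\Big\{x\in\R^s:\Big\|\sum_{a=1}^sx_aw_{i_a}\Big\|<\delta\Big\}.
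\]
Consider the unit vectors $f_b=e_{i_b}$ for $b<s$, and $f_s=w_{i_s}$. The matrix $\Gamma=(\langle w_{i_a},f_b\rangle)_{a,b}$ is upper triangular. Its first $s-1$ diagonal entries have modulus at least $\eta$, and the last one is $1$. The map $x\mapsto\Gamma^Tx$ sends $\mathcal E$ into $[-\delta,\delta]^s$. Hence $\mathcal E$ has volume at most $(2\delta)^s\eta^{1-s}$.

Summing over all non-empty $J$, the probability of failure is at most
\[
\sum_{s=1}^k\binom ks(6\delta)^s\eta^{1-s}
=\sum_{s=1}^k\binom ks\frac{\eta^{1-s/r}}{(8r^2)^s}
\le\Big(1+\frac1{8r^2}\Big)^r-1\le\frac1{4r}.\qedhere
\]
\end{proof}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\eta=\ur^{\theta_r}$, so that $\ur=\eta^{2-1/r}$. If $608r^4\eta\ge1$, take $L=0$ and $U=0$. Otherwise, apply Lemma~\ref{lem:core} to $A/\mx A$ and multiply $Y$ by $\mx A$. This gives $A=XMY$. The bounds on the columns of $Y$ and $\hat Y-Y$, and the right side of~\eqref{eq:error}, are all multiplied by $\mx A$.

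Choose $B$ satisfying~\eqref{eq:good}. It has an LU factorization $B=\bar L\bar U$. Row $i$ of $\bar U$, divided by $\bar u_{ii}$, is the last row of $B_i^{-1}B[1:i,:]$, whose norm is at most $1/\eta$. The same argument applies to $B^T$. Thus
\[
|\bar u_{ii}|\ge\eta\|\bar U[i,:]\|,\qquad|\bar l_{ii}|\ge\eta\|\bar L[:,i]\|.
\]
These inequalities pass to leading blocks. Take $D$ of size $r$ and $\delta$ as in Lemma~\ref{lem:scale}. With probability at least $1/2$, all the $2r$ matrices
\[
(D\bar U)_k,\qquad (D^{-1}\bar L^T)_k,\qquad k=1,\dots,r,
\]
are $\delta$-separated. Fix such a $D$. We have $\rho=2r\ur/\delta=96r^3\eta\le1$.

Column $j$ of $Y$ is supported on its first $k=\min(j,r)$ entries. Apply Lemma~\ref{lem:round} to these entries with $T=(D\bar U)_k$. Doing this for every $j$ gives an upper triangular $\hat Y$ such that $U=D\bar U\hat Y$ is upper triangular with entries in $\F$. Treat the rows of $X$ in the same way, with $T=(D^{-1}\bar L^T)_k$. This gives a lower triangular $\hat X$ such that $L=\hat X\bar LD^{-1}$ is lower triangular with entries in $\F$.

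We have $LU=\hat XB\hat Y$. By~\eqref{eq:error},
\[
\mx{A-LU}\le r\,(320r^2\eta+288r^3\eta)\mx A\le608r^4\eta\,\mx A.\qedhere
\]
\end{proof}

The proof is a randomized algorithm that succeeds with probability at least $1/4$. After forming $X$, $M$, $Y$ and drawing $B$ and $D$, it solves $2n$ closest vector problems of dimension at most $r$. We have described it in exact arithmetic, with only the output in $\F$. The factors can be large, so triangular solves with them may need extra precision.

\subsection{Small sizes and large ranks}

The smallest matrix in Theorem~\ref{thm:main}(a) has size $4$. Stability also fails in size $3$, for a reason that involves the digits of both factors.

\begin{proposition}\label{prop:three}
Let $\varepsilon\in(\ur^{3/4}/64,\ur^{3/4}/32]$ and $\tau\in(\sqrt\ur/2,\sqrt\ur]$ be powers of two. For every $a\in[-1,1]$, the matrix
\[
A=\begin{pmatrix}\varepsilon&1&1\\1&0&4\varepsilon\\1&\tau&a\end{pmatrix}
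\]
has an LU factorization, and $\beta(A)\ge\varepsilon$.
\end{proposition}

\begin{proof}
The factorization exists because $A_1$ and $A_2$ are non-singular. Assume that $B=LU$ has floating-point factors and that $\mx{A-B}\le\varepsilon$. Since $b_{12}b_{21}\ne0$, we have $b_{11}=l_{11}u_{11}\ne0$. Define
\[
P=l_{21}u_{12}=b_{21}b_{12}/b_{11},\qquad Q=-l_{22}u_{22}=P-b_{22}.
\]
From $|b_{11}|\le2\varepsilon$ and $|b_{22}|\le\varepsilon\le1/32$, we get $|P|,|Q|\ge1/(3\varepsilon)$ and $|P/Q|\le1+3\varepsilon^2$. For $i=1,2$, let
\[
x_i=u_{i3}/u_{i2}-1,\qquad y_i=l_{3i}/l_{2i}-1.
\]
As $x_1=b_{13}/b_{12}-1$ and $y_1=b_{31}/b_{21}-1$, we have $|x_1|,|y_1|\le3\varepsilon$. Also,
\begin{align*}
g&:=b_{23}-b_{22}=Px_1-Qx_2\in[2\varepsilon,6\varepsilon],\\
h&:=b_{32}-b_{22}=Py_1-Qy_2\in\big[\tfrac7{16}\sqrt\ur,\tfrac{17}{16}\sqrt\ur\big].
\end{align*}
Solving for $x_2$ and $y_2$ gives $|x_2|\le4\varepsilon$ and $|y_2|\le7\varepsilon<1/2$. By Lemma~\ref{lem:spacing}, $u_{i3}-u_{i2}$ is therefore a multiple of a power of two larger than $\ur|u_{i2}|/4$. In particular, $x_i=0$ or $|x_i|>\ur/4$. Likewise, $l_{3i}-l_{2i}$ is a multiple of a power of two larger than $\ur|l_{2i}|/4$. Hence
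\[
\Delta=(l_{31}-l_{21})(u_{13}-u_{12})+(l_{32}-l_{22})(u_{23}-u_{22})
\]
is a multiple of a power of two larger than $\ur^2/(48\varepsilon)$. On the other hand,
\[
\Delta=Px_1y_1-Qx_2y_2=(g-b_{22}x_2)y_1+hx_2.
\]
The first term on the right has modulus at most $21\varepsilon^2$, so $|\Delta|\le5\varepsilon\sqrt\ur<\ur^2/(48\varepsilon)$. This forces $\Delta=0$, and then $|hx_2|\le21\varepsilon^2$.

If $x_2\ne0$, then $|hx_2|>\frac7{64}\ur^{3/2}>21\varepsilon^2$, which is impossible. If $x_2=0$, then $Px_1=g\ne0$, so $g>\ur/(12\varepsilon)>6\varepsilon$. This is also impossible.
\end{proof}

In size $2$, the example at the start of this section extends to all matrices.

\begin{proposition}\label{prop:two}
There is an absolute constant $C$ such that $\beta(A)\le C\ur$ for every non-zero $A\in\R^{2\times2}$.
\end{proposition}

\begin{proof}
Scale $A=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ by a power of two so that $1/2<\mx A\le1$. After changing $a$ by at most $64\ur$, we may assume $|a|\ge64\ur$. Let $P=bc/a$, so that $|P|\le1/(64\ur)$. If $|P|\le4$, the exact factors satisfy $\mx{|L||U|}\le9$, and rounding their entries is enough.

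Otherwise, let $H=\lfloor|P|\rfloor$, and let $q$ be the power of two in $[8\ur^2|P|,16\ur^2|P|)$. Choose consecutive Fibonacci numbers $f<g$ with $2^{p-1}<g\le2^p$, and consecutive Fibonacci numbers $f'<g'$ with $H/2<g'\le H$. The fraction $f'/g'$ is in lowest terms, and $|f/g-f'/g'|\le1/g'^2$. So any $g'$ consecutive multiples of $f/g$ come within $3/(2g')\le3/H$ of every real number, modulo $1$. Hence there are integers $i$ and $j$ with
\[
\Big|i-\frac P{qf}\Big|\le H,\qquad|qfi+qgj-d|\le\frac{3qg}H\le60\ur.
\]
The number $P'=qfi$ satisfies $|P'-P|\le16\ur P^2\le|P|/4$. Since $f>2^{p-2}$, we have $|i|\le2^{p-1}+H\le2^p$. Also $|j|\le(|P'|+2)/(qg)\le2^p$. So
\[
L=\begin{pmatrix}\fl(b/(qi))&0\\f&g\end{pmatrix},\qquad
U=\begin{pmatrix}\fl(c/f)&qi\\0&qj\end{pmatrix}
\]
have entries in $\F$. The off-diagonal entries of $A-LU$ have modulus at most $\ur$, and entry $(2,2)$ has modulus at most $60\ur$. Finally, $(LU)_{11}=(bc/P')(1+O(\ur))$, and
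\[
|bc/P'-a|=|a|\,|P-P'|/|P'|\le22\ur|aP|\le22\ur.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:classify}
Fix $1\le r\le n$. Then $\beta(n,r)=O(\ur)$ as $\ur\to0$ if and only if $r=1$ or $n\le2$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}(b), since $\theta_1=1$, and from Proposition~\ref{prop:two}. The matrix of Proposition~\ref{prop:three} has rank $2$ for $a=4\varepsilon+\tau-4\varepsilon^2\tau$ and rank $3$ for $a=0$. Direct sums with identity and zero blocks give every $n\ge3$ and $r\ge2$. The lower bound is preserved because $(LU)_3=L_3U_3$.
\end{proof}

\begin{corollary}\label{cor:large}
Let $n\ge4$, $n/2<r\le n$ and $s=\lfloor n/2\rfloor$. If $s\ur\le1/4$, then
\[
\ur^{\theta_s}/(42s)\le\beta(n,r)\le608r^4\ur^{\theta_r}.
\]
Both exponents are $1/2+\Theta(1/n)$.
\end{corollary}

\begin{proof}
Take the matrix~\eqref{eq:hard} of rank $s$, and replace row $j$ by $e_j^T$ for $s<j\le r$. The result has rank $r$, and its first $r$ leading blocks are non-singular. The proof of the lower bound used only the first $s$ rows. The upper bound is Theorem~\ref{thm:main}(b).
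\end{proof}

\section{Unit triangular factors}\label{sec:unit}

We now require $l_{kk}=1$ for all $k$. The results for a unit upper triangular factor follow by transposition. This constraint removes the free rescaling used above, and it makes size $2$ unstable.

\begin{proposition}\label{prop:unit-two}
Let $\tau\in(\ur^{1/3}/2,\ur^{1/3}]$ be a power of two, and let
\[
A=\begin{pmatrix}\tau&1\\1&\ur/(4\tau)\end{pmatrix}.
\]
If $L\in\F^{2\times2}$ is unit lower triangular and $U\in\F^{2\times2}$ is upper triangular, then $\mx{A-LU}>\ur^{2/3}/10$.
\end{proposition}

\begin{proof}
Let $\varepsilon=\ur^{2/3}/10$, and assume that $B=LU$ satisfies $\mx{A-B}\le\varepsilon$. Then $u_{12}=1+y$ with $|y|\le\varepsilon$, and $l_{21}=b_{21}/b_{11}=(1+x)/\tau$ with $|x|\le3\varepsilon/\tau\le0.06$. We have
\[
b_{22}=(l_{21}+y/\tau+u_{22})+xy/\tau.
\]
Both $|l_{21}|$ and $|u_{22}|=|b_{22}-l_{21}u_{12}|$ are at least $1/(2\tau)$, and $u_{12}\ge1/2$. By Lemma~\ref{lem:spacing}, the three terms in parentheses are multiples of $\ur/(2\tau)$. So $a_{22}$ is within $\varepsilon+3\varepsilon^2/\tau^2\le0.22\,\ur^{2/3}$ of such a multiple. But its distance to these multiples is $\ur/(4\tau)\ge0.25\,\ur^{2/3}$.
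\end{proof}

Even so, the exponent in the upper bound is unchanged. From here on, $C$ and $c$ denote positive constants that depend only on $r$.

\begin{theorem}\label{thm:unit}
For every $A\in\R^{n\times n}$ of rank $r\ge2$, there are a unit lower triangular $L\in\F^{n\times r}$ and an upper triangular $U\in\F^{r\times n}$ such that
\[
\mx{A-LU}\le C\,\ur^{\theta_r}\log_2(1/\ur)\,\mx A.
\]
\end{theorem}

To make $L$ square, append the columns $e_{r+1},\dots,e_n$ to $L$ and zero rows to $U$. The exponent $\theta_r$ is optimal for $n\ge2r$ by Theorem~\ref{thm:main}(a), and for $n=r=2$ by Proposition~\ref{prop:unit-two}.

The proof replaces Lemma~\ref{lem:scale} by the following statement, in which $D$ is prescribed and only $B$ is chosen. It is proved in the appendix.

\begin{lemma}\label{lem:fixed}
Let $r\ge2$ and $\ur\le\eta\le1/(80r^2)$. Let $M$ be orthogonal of size $r$, and let $D=\diag(d_1,\dots,d_r)$ with $0<|d_k|\le1$. Let $\Xi^{(k)}=\diag(1,\dots,1,d_k)$, of size $k$. There is a matrix $B=\bar L\bar U$ satisfying~\eqref{eq:good}, with $\bar L$ unit lower triangular and $\bar U$ upper triangular, that has the following property.

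Let $T$ be any of the $2r+1$ matrices
\begin{equation}\label{eq:families}
(D\bar U)_k,\qquad(D^{-1}\bar L^T)_k\,\Xi^{(k)}\qquad(k=1,\dots,r),\qquad D^{-1}\bar L^T.
\end{equation}
Let $V$ be obtained by multiplying the rows of $T$ by the powers of two that bring their norms into $(1/2,1]$. Then, for every non-zero integer vector $m$,
\begin{equation}\label{eq:robust}
\|m^TV\|\ge\max\big(\delta,\ \eta\mx m/4\big),
\qquad\text{where }\ \delta=c_0\,\eta^{1-1/r}p^{-1-1/r}
\end{equation}
and $c_0>0$ depends only on $r$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
Let $\eta=Kp\,\ur^{\theta_r}$, where $K\ge1$ depends only on $r$ and is chosen below. If $80r^2\eta>1$, take $L=(e_1,\dots,e_r)$ and $U=0$. Otherwise, write $A=XMY$ as in the proof of Theorem~\ref{thm:main}(b), and then replace each zero diagonal entry of $X$ by $\eta$. Apply Lemma~\ref{lem:fixed} with $d_k=x_{kk}$, and set $\rho=8r\ur/\delta$. Since $\ur=(\eta/(Kp))^{2-1/r}$ and $r\ge2$, we have $\rho\le8r\eta/(c_0K)$. Choose $K$ so that $\rho\le\eta/(32r)$.

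\textbf{Small changes of $D$ are allowed.} Suppose that each $d_k$ is multiplied by a number in $[1-2\rho,1+2\rho]$, while the matrices $\Xi^{(k)}$ are kept fixed. The rows of each $V$ are then multiplied by numbers within $4\rho$ of $1$. By~\eqref{eq:robust}, $m^TV$ changes by at most
\[
4\rho r\mx m\le\eta\mx m/8\le\|m^TV\|/2.
\]
After halving the rows, we see that all the matrices~\eqref{eq:families} remain $(\delta/4)$-separated. So Lemma~\ref{lem:round} applies to them with our value of $\rho$.

\textbf{The first $r$ rows of $L$.} For $k=1,\dots,r$ in turn, apply Lemma~\ref{lem:round}, with the current $D$, to
\[
T=(D^{-1}\bar L^T)_k\,\Xi^{(k)},\qquad y=(x_{k1},\dots,x_{k,k-1},1)^T.
\]
We get $\hat y$ with $\|\hat y-y\|\le2\rho$. Set $\hat X[k,1:k]=\hat y^T\Xi^{(k)}$, with zeros to its right. The first $k$ entries of $\hat X[k,:]\bar LD^{-1}$ are those of $T\hat y$, so they are in $\F$. Now multiply $d_k$ by $\hat y_k$. This turns entry $k$ of that row into $1$. It changes neither the other entries of the row nor the earlier rows, which vanish in column $k$.

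\textbf{The remaining entries.} With the final $D$, round the other rows of $X$ using $D^{-1}\bar L^T$, and the columns of $Y$ using the matrices $(D\bar U)_k$, as in Theorem~\ref{thm:main}(b). Then $L=\hat X\bar LD^{-1}$ is unit lower triangular, $U=D\bar U\hat Y$ is upper triangular, and both have entries in $\F$. Each row of $X$ has moved by at most $\eta+2\rho\le2\eta$ in total. Applying~\eqref{eq:error} with $2\eta$ in place of $\rho$ gives $\mx{A-LU}\le C\eta\mx A$.
\end{proof}

Table~\ref{tab:summary} lists the exponents obtained.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
Factors & Size and rank & Exponent of $\ur$ in the optimal worst-case error\\
\midrule
General & $r=1$ or $n\le2$ & Backward stable: the error is $O(\ur)$\\
General & $2\le r\le n/2$ & Exactly $\theta_r=r/(2r-1)$\\
General & $n=3$, $r\ge2$ & Between $\theta_r$ and $3/4$\\
General & $n\ge4$, $r>n/2$ & Between $\theta_r$ and $\theta_{\lfloor n/2\rfloor}$\\
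One unit factor & $n=r=2$ & Exactly $2/3$\\
One unit factor & $2\le r\le n/2$ & Exactly $\theta_r$\\
\bottomrule
\end{tabular}
\caption{Results for fixed $n$ and $r$ as $\ur\to0$, over matrices that have an exact factorization of the stated type. The last two lines hold up to a logarithmic factor in the error.}\label{tab:summary}
\end{table}

\section{Conclusion}

The nullity condition~\eqref{eq:nullity} guarantees exact factors, but for $n\ge3$ and $r\ge2$ it does not guarantee floating-point factors with a residual of order $\ur$. In these cases no algorithm that returns factors in the working precision is backward stable. For $2\le r\le n/2$, the best possible exponent is $r/(2r-1)$. It is attained by rank-revealing factors, one of which may be unit triangular at the price of a logarithm.

We have not determined the exact exponent for $n\ge3$ and $r>n/2$. We also do not know whether the logarithm in Theorem~\ref{thm:unit} can be removed, and we have not optimized the powers of $r$.

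\appendix

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Draw $B$ as in Corollary~\ref{cor:perturb}, and call it \emph{good} if it satisfies~\eqref{eq:good}. We take $c_0\le1/64$, so that $\delta\le1/64$.

Fix one of the matrices $T=T(B)$ in~\eqref{eq:families}, and let $k$ be its size. It is the upper factor in an LU factorization of a matrix $H$, and there are two cases.

Case 1: $T=(D\bar U)_k$ and $H=B_k$. The diagonal of the lower factor does not depend on $B$.

Case 2: $T=(D^{-1}\bar L^T)_k\,\Xi$ and $H=B_k^T\Xi$, where $\Xi$ is $\Xi^{(k)}$ or the identity. The diagonal of $T$ does not depend on $B$.

Write $V=ST$, where $S$ is the diagonal matrix of powers of two in the statement.

\textbf{Step 1: the inverse of $V$.} Let $B$ be good, and let $\Pi^{(i)}$ be the projection on the first $i$ coordinates. For $1\le i<k$,
\[
V^{-1}\Pi^{(i)}V=\begin{pmatrix}H_i^{-1}H[1:i,:]\\0\end{pmatrix}.
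\]
Here $H_i$ is $B_i$ or $B_i^T$, and $\|H\|\le2$. So this matrix has norm at most $1/\eta$. The same bound is clear for $i=0$ and $i=k$. Taking differences,
\begin{equation}\label{eq:inverse}
\|V^{-1}e_i\|\,\|e_i^TV\|=\|V^{-1}(\Pi^{(i)}-\Pi^{(i-1)})V\|\le2/\eta.
\end{equation}
Hence $\|V^{-1}e_i\|\le4/\eta$ and $|m_i|\le4\|m^TV\|/\eta$. This is the second bound in~\eqref{eq:robust}.

\textbf{Step 2: few scalings occur.} By~\eqref{eq:inverse}, $|t_{ii}|\le\|T[i,:]\|\le2|t_{ii}|/\eta$. In Case 2, $t_{ii}$ is fixed. In Case 1, $t_{ii}=d_i\bar u_{ii}$, where
\[
\bar u_{ii}=1/(B_i^{-1})_{ii}=b_{ii}-B[i,1:i-1]\,B_{i-1}^{-1}\,B[1:i-1,i].
\]
So $2\eta\le|\bar u_{ii}|\le2+2/\eta$. Since $\eta\ge2^{-p}$, the matrix $S$ takes at most $Cp^r$ values as $B$ ranges over the good matrices.

Fix one of these values and a non-zero $m\in\Z^k$, and let $\mu=\mx m$. With $S$ held fixed, the row vector $z=m^TST(B)$ is a rational function of $B$. Let $\Omega$ be the set of good $B$ whose scaling is $S$ and for which $\|z\|<\delta$. By Step 1, $\Omega$ is empty unless $\mu\le4\delta/\eta$.

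\textbf{Step 3: $z$ has a large derivative on $\Omega$.} Let $B\in\Omega$, and write $H=\Lambda V$ with $\Lambda$ lower triangular. If $H$ moves with velocity $\dot H=HF$, then
\[
\Lambda^{-1}\dot\Lambda+\dot VV^{-1}=VFV^{-1}.
\]
So $\dot VV^{-1}$ is the upper triangular part of $VFV^{-1}$, with the diagonal included in Case 1 and excluded in Case 2.

Choose an index $i$ with $|m_i|=\mu$, and let $w$ be the unit column vector along row $i$ of $V$. Since $V$ is invertible, $z\ne0$. Take $F=wz/\|z\|$. Then $\|F\|=1$ and $VFV^{-1}=(Vw)m^T/\|z\|$. The numbers $a_j=m_j(Vw)_j$ satisfy $\sum_ja_j=zw$ and $\sum_ja_j^2\ge\mu^2/4$. The quantity $\|z\|\,\dot zw$ is the sum of $a_ja_l$ over $j\le l$ in Case 1, and over $j<l$ in Case 2. Therefore
\[
|\dot zw|=\frac{\big|(zw)^2\pm\sum_ja_j^2\big|}{2\|z\|}
\ge\frac{\mu^2/4-\delta^2}{2\delta}\ge\frac{\mu^2}{16\delta}.
\]
In Case 1, this motion has $\|\dot B_k\|\le2$.

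In Case 2, $\dot B_k^T=HF\Xi^{-1}$ may be large, so we use $F-F'$ instead, where $F'=Fe_ke_k^T$. Its last column is zero, so $\dot B_k^T=H(F-F')$ has norm at most $2$. The matrix $VF'V^{-1}$ vanishes outside its last column, and its $(k,k)$ entry is $f_{kk}$. The contribution of $F'$ to $\dot z$ is thus
\[
m^T(VF'V^{-1}-f_{kk}e_ke_k^T)V=zF'-f_{kk}m_kV[k,:].
\]
Its norm is at most $\delta+\mu\le\mu^2/(32\delta)$. So we still have $|\dot zw|\ge\mu^2/(32\delta)$.

In both cases, at every point of $\Omega$, some coordinate of $z$ has a partial derivative of modulus at least $g=c\mu^2/\delta$ with respect to some entry of $B$.

\textbf{Step 4: the probability of $\Omega$.} Fix a coordinate of $z$ and an entry of $B$, and condition on the other entries. Each entry of $T$ is a constant times a quotient of two minors of $B$, and a minor is affine in a single entry. The chosen coordinate is therefore a rational function $\varphi$ of one variable, of degree at most $r$. If it is not constant, it takes each value at most $r$ times. By a change of variables, the set where $|\varphi|<\delta$ and $|\varphi'|\ge g$ has length at most $2\delta r/g$. The entry of $B$ has density at most $1/\eta$. Summing over the at most $r^3$ choices of coordinate and entry,
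\[
\Pr[\Omega]\le\frac{C\delta^2}{\eta\mu^2}.
\]

\textbf{Step 5: summation.} There are at most $C\mu^{r-1}$ vectors $m$ with $\mx m=\mu$. Sum over $m$, over $S$, and over the $2r+1$ matrices $T$. The probability that $B$ is good and~\eqref{eq:robust} fails is at most
\[
Cp^r\,\frac{\delta^2}\eta\sum_{1\le\mu\le4\delta/\eta}\mu^{r-3}
\ \le\ Cp^r\,\frac{\delta^2}\eta\Big(\frac{4\delta}\eta\Big)^{r-2}\sum_{\mu=1}^{2^p}\frac1\mu
\ \le\ C'p^{r+1}\frac{\delta^r}{\eta^{r-1}}=C'c_0^r,
\]
where $C'$ depends only on $r$. For small $c_0$ this is below $1/2$. Since $B$ is good with probability at least $1/2$, the required matrix exists.
\end{proof}

\end{document}
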